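\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\Pc}{\mathcal P_c}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{On the limits of consistent estimation of Chatterjee's correlation coefficient from stationary sequences}
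\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B\"ucher and Dette (2024) showed that the weak discontinuity of Chatterjee's coefficient $\xi$ obstructs uniform inference from i.i.d.\ data. We show that under serial dependence even pointwise inference fails. Throughout, the margins are continuous and there are no ties. No estimator of $\xi$ is consistent for all stationary ergodic sequences, and no test of $\xi=0$ with pointwise asymptotic level below one for such sequences is consistent against all finitely dependent alternatives with $\xi=1$. For Chatterjee's empirical coefficient we find the exact boundary. It is consistent if the strong mixing coefficients satisfy $\sum_k\alpha(k)/k<\infty$. Conversely, let $a(k)\downarrow0$ with $\sum_ka(k)/k=\infty$. For every bivariate law $P$ with continuous margins and every $\xi_0\in[\xi(P),1]$, we construct a stationary sequence with marginal law $P$ and $\rho$-mixing coefficients at most $a(k)$ for which the empirical coefficient converges to $\xi_0$ in probability. In particular, it can tend to one although $X_t$ and $Y_t$ are independent for each $t$.
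\end{abstract}

\section{Introduction}

Association measures are commonly judged by axioms that go back to \citet{Ren59} and \citet{SW81}. Let $\Pc$ be the set of laws of random vectors $(X,Y)$ with continuous marginal cdfs. Three requirements on a measure $R:\Pc\to\R$ matter here, and we label them as in \citet{BD24}:
\begin{enumerate}
\item[(D)] $R$ vanishes exactly when $X$ and $Y$ are independent.
\item[(E')] $R$ equals one exactly when $Y$ is almost surely a measurable function of $X$.
\item[(H)] $R$ is continuous under weak convergence.
\end{enumerate}
They cannot all hold \citep{MST92}. The best known measure with (D) and (E') is the coefficient $\xi$ of \citet{DSS13} and \citet{Cha21}. With $U=F_X(X)$, $V=F_Y(Y)$ and $P_u$ the conditional law of $V$ given $U=u$, it can be written as
\begin{equation}\label{eq:xi}
\xi(P)=1-3\int_0^1\Delta(u)\diff u,\qquad \Delta(u)=\iint|v-v'|\,P_u(\mathrm dv)P_u(\mathrm dv').
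\end{equation}
For a sample without ties, Chatterjee's empirical coefficient is
\[
\hat\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1}-r_i|,
\]
where $r_i$ is the $Y$-rank of the observation with $X$-rank $i$.

\citet{BD24} turned the failure of (H) into two impossibility results for i.i.d.\ data and for procedures that satisfy a continuity condition. The worst-case power of a test of $\xi=0$ against $\xi=1$ is at most its level $\alpha$, and a uniformly valid confidence interval contains all of $[\xi(P),1]$ with probability at least $1-2\alpha$. In both results the unfavourable distribution changes with the sample size. At a fixed distribution $\hat\xi_n$ is consistent, so the price of giving up (H) might seem to be uniformity alone.

Their case for (H), however, is that statistics rests on the weak convergence of empirical measures. That convergence holds for all stationary ergodic sequences, which suggests examining the axiom in this larger model. For $P\in\Pc$, let $\cS(P)$ be the class of strictly stationary ergodic sequences $Z=(Z_t)_{t\in\Z}$, $Z_t=(X_t,Y_t)$, such that $Z_0\sim P$ and
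\[
\Pr(X_0=X_t)=\Pr(Y_0=Y_t)=0\qquad(t\ne0).
\]
The last condition excludes ties, and with them trivial counterexamples made of repeated observations. Let $\cS$ be the union of the classes $\cS(P)$. The following corollary is proven in Section~\ref{sec:keys}.

\begin{corollary}\label{cor:R}
If $R$ satisfies (H), then some estimator converges almost surely to $R(P)$ for all $P\in\Pc$ and $Z\in\cS(P)$. If $R$ satisfies (D) and (E'), then no estimator does so, even in probability.
\end{corollary}

The underlying theorem also gives pointwise versions of both results of B\"ucher and Dette in the model $\cS$, see Section~\ref{sec:inference}. They need no continuity condition, and their conclusions hold along a subsequence of sample sizes.

We then ask how much serial dependence is needed to break $\hat\xi_n$ itself. Let $\alpha_Z(k)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(Z_t:t\le0)$ and $B\in\sigma(Z_t:t\ge k)$. Let $\rho_Z(k)$ be the maximal correlation of these two $\sigma$-fields, so that $4\alpha_Z\le\rho_Z$ \citep{Bra05}. Sections~\ref{sec:positive} and~\ref{sec:negative} give an exact answer.

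\begin{corollary}\label{cor:threshold}
Let $a(1)\ge a(2)\ge\dots$ be positive numbers tending to zero. The following are equivalent:
\begin{enumerate}[(a)]
\item $\sum_k a(k)/k<\infty$;
\item $\hat\xi_n\to\xi(P)$ in probability for all $P\in\Pc$ and $Z\in\cS(P)$ with $\alpha_Z\le a$;
\item $\hat\xi_n\to\xi(P)$ in probability for all $P\in\Pc$ and $Z\in\cS(P)$ with $\rho_Z\le a$.
\end{enumerate}
If (a) fails, there is a sequence $Z\in\cS$ with $\rho_Z\le a$ such that $Z_0$ is uniform on $[0,1]^2$, the $Y_t$ are i.i.d., and $\hat\xi_n\to1$ in probability.
\end{corollary}

Thus the rate $(\log k)^{-1-\eps}$ suffices, whereas $\eps/\log(k+1)$ does not, however small $\eps>0$ is. More generally, B\"ucher and Dette show that every value in $[\xi(P),1]$ is attained by $\xi$ along some sequence of laws converging weakly to $P$. Theorem~\ref{thm:negative} makes each of these values the limit of $\hat\xi_n$ for one $\rho$-mixing sequence whose marginal law is exactly $P$.

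The closest earlier results concern other targets. \citet{AN98} and \citet{Nob99} showed that densities and regression functions cannot be estimated consistently from all ergodic sequences. We share their strategy of misleading a given procedure on ever longer time scales. Their results do not rule out the estimation of a real-valued functional, or a decision between its two extreme values. \citet{Yao26} showed that the independence of two entire processes cannot be tested consistently against all ergodic alternatives. Our null hypothesis is larger, as it concerns only $X_0$ and $Y_0$, and our alternative is much smaller, so neither result contains the other. Conditions that restore the continuity of $\xi$ are given by \citet{AF25}. The limit theory for $\hat\xi_n$ in \citet{LH22}, \citet{Kro24} and \citet{DH26} is for i.i.d.\ data, and we know of no earlier necessary and sufficient mixing rate for its consistency. Condition (a) itself is familiar from central limit theory under $\rho$-mixing \citep{Ibr75,Bra83}.

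\section{Slowly changing keys and measures of perfect dependence}\label{sec:keys}

Call a sequence \emph{finitely dependent} if it is $m$-dependent for some $m$. Let $\cF$ be the class of finitely dependent $Z\in\cS$ for which $Y_0$ is almost surely a measurable function of $X_0$. For a function $\varphi_n$ of $n$ observations, write $\Exp_Z\varphi_n=\Exp\varphi_n(Z_1,\dots,Z_n)$.

\begin{theorem}\label{thm:ergodic}
For any $P\in\Pc$ and any measurable functions $\varphi_n:(\R^2)^n\to[0,1]$, $n\in\N$, there exists $Z\in\cS(P)$ such that
\[
\limsup_{n\to\infty}\Exp_Z\varphi_n\ \ge\ b:=\inf_{Z'\in\cF}\ \liminf_{n\to\infty}\Exp_{Z'}\varphi_n .
\]
\end{theorem}

The idea is to write the information needed to compute $Y_t$ into remote digits of $X_t$, encrypted with a random key. While the key stays fixed, the dependence is perfect. Averaged over the key, the digits are pure noise. We keep each key long enough to convince $\varphi_n$, and then draw a new one.

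Some preparation is needed. Quantile functions of continuous cdfs are strictly increasing. After composing $\varphi_n$ with them, we may therefore assume that $P$ has standard uniform margins. Let $q(u,\cdot)$ be the quantile function of $P_u$, let $\{x\}$ denote the fractional part of $x$, and put
\[
g(u,\theta)=q\bigl(u,\{\theta^{(1)}+\theta^{(2)}u\}\bigr),\qquad \theta=(\theta^{(1)},\theta^{(2)})\in\Theta=[0,1]^2 .
\]
If $U,U',\theta$ are independent and uniform, then $(U,g(U,\theta))\sim P$. The vector formed by $U$, $U'$ and the two corresponding fractional parts has a Lebesgue density, so $\Pr(g(U,\theta)=g(U',\theta))=0$. Hence the set $\Theta_0$ of parameter values for which $g(U,\theta)$ has no atoms has full measure.

Consider the laws $\mu$ of stationary sequences $W_t=(U_t,\theta_t)$ with $W_0$ uniform on $[0,1)\times\Theta$. Each of them induces a sequence $Z_t=(U_t,g(U_t,\theta_t))$ with marginal law $P$, and we write $\Exp_\mu\varphi_n$ for $\Exp_Z\varphi_n$. Let $\mu_n$ be the law of $(W_1,\dots,W_n)$. By Kolmogorov's extension theorem, these laws $\mu$ form a complete metric space under
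\[
d(\mu,\mu')=\sum_{n\ge1}2^{-n}\sup_A|\mu_n(A)-\mu'_n(A)| .
\]
Call $\mu$ \emph{regular} if, for some $N\in\N$, the fractional parts $\{NU_t\}$ are i.i.d.\ uniform and independent of the sequence $(\lfloor NU_t\rfloor,\theta_t)_t$. Given the latter sequence, the $Z_t$ are then independent with atomless margins, so there are no ties.

\begin{lemma}\label{lem:key}
Let $\mu$ be regular, $\eps>0$ and $n_0\in\N$. There are a regular and finitely dependent law $\mu'$ and an integer $n\ge n_0$ such that $d(\mu,\mu')\le\eps$ and $\Exp_{\mu'}\varphi_n>b-\eps$.
\end{lemma}

\begin{proof}
We use the following device twice. Attach i.i.d.\ uniform variables to the integers, and let $\tau_t$ be the location of the largest one in $(t-L,t]$. Then
\begin{equation}\label{eq:tau}
\Pr(\tau_1=\dots=\tau_n)\ge\frac{L-n+1}{L+n-1}\ge1-\frac{2n}{L}.
\end{equation}
If $(\sigma_s)$ is an independent i.i.d.\ sequence, then $(\sigma_{\tau_t},t-\tau_t)$ is stationary and $L$-dependent, and $\sigma_{\tau_t}$ has the law of $\sigma_0$ given $(\tau_s)_s$.

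Let $N$ be as in the definition of regularity. Choose $h$ with $2^{-h}\le\eps/4$, and then integers $L,Q$ with $3h/L+h^2/Q\le\eps/4$. Take the following independent ingredients:
\begin{itemize}
\item a clock $c_t=(\sigma_{\tau_t}+t-\tau_t)\bmod L$, where the $\sigma_s$ are uniform on $\{0,\dots,L-1\}$;
\item i.i.d.\ variables $B_t$, uniform on $\{0,\dots,Q-1\}$, and i.i.d.\ variables $\zeta_t$, uniform on $[0,1)$;
\item a key $K$, which consists of a copy $(i_s,\vartheta_s)_{0\le s<L}$ of $(\lfloor NU_s\rfloor,\theta_s)_{0\le s<L}$ under $\mu$ and of independent variables $k_0,\dots,k_{Q-1}$, uniform on $\{0,\dots,L-1\}$.
\end{itemize}
Define $W^K_t=(U^K_t,\theta^K_t)$ by
\[
D_t=(c_t+k_{B_t})\bmod L,\qquad
U^K_t=\frac{i_{c_t}}N+\frac{B_t}{NQ}+\frac{D_t+\zeta_t}{NQL},\qquad \theta^K_t=\vartheta_{c_t}.
\]

First fix the key. Almost surely all $\vartheta_s$ lie in $\Theta_0$. The sequence $Z^K_t=(U^K_t,g(U^K_t,\theta^K_t))$ is then stationary and $L$-dependent. Because of the $\zeta_t$, it has continuous margins and no ties. The value of $U^K_t$ determines $B_t$ and $D_t$, hence $c_t$, hence $\theta^K_t$. Thus $Z^K\in\cF$ for almost every key. By Fatou's lemma there is an $n\ge\max(n_0,h)$ such that, with the key averaged out,
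\begin{equation}\label{eq:fatou}
\Exp\varphi_n(Z^K_1,\dots,Z^K_n)>b-\eps/2 .
\end{equation}

Next let the key be random. Given $(c_0,B_0)$, the pair $(i_{c_0},\vartheta_{c_0})$ is distributed as $(\lfloor NU_0\rfloor,\theta_0)$, and $D_0$ is uniform and independent of it. So $W_0^K$ is exactly uniform. By \eqref{eq:tau}, with probability at least $1-3h/L-h^2/Q$ the values $c_1,\dots,c_h$ are consecutive integers and $B_1,\dots,B_h$ are distinct. Given any such values, $(i_{c_t},\vartheta_{c_t})_{t\le h}$ is distributed as $(\lfloor NU_t\rfloor,\theta_t)_{t\le h}$, and $D_1,\dots,D_h$ are i.i.d.\ uniform and independent of it. The conditional law of $(W^K_t)_{t\le h}$ is therefore $\mu_h$ conditioned on $\lfloor Q\{NU_t\}\rfloor=B_t$ for $t\le h$. Under $\mu$ these digits are i.i.d.\ uniform, like the $B_t$. Hence the law of $(W_t^K)_{t\le h}$ is within total variation distance $\eps/4$ of $\mu_h$.

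Finally, let the key change slowly. Take i.i.d.\ keys $K_s$ and an independent version $\tau'$ of the device with window length $L'\ge4n/\eps$. Let $\mu'$ be the law of the sequence that uses the key $K_{\tau'_t}$ at time $t$. It is stationary and finitely dependent, its marginal law is uniform, and it is regular with $NQL$ in place of $N$. By \eqref{eq:tau}, $\mu'_n$ is within $\eps/2$ of the law of $(W^K_t)_{t\le n}$. Together with \eqref{eq:fatou} this gives $\Exp_{\mu'}\varphi_n>b-\eps$, and $d(\mu,\mu')\le2^{-h}+\eps/4+\eps/2\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
Let $\mathcal K$ be the closure of the set of regular laws. It is complete and contains the i.i.d.\ law. No law in $\mathcal K$ induces ties, since events of probability zero keep that probability under total variation limits. By Lemma~\ref{lem:key}, the open sets
\[
\{\mu\in\mathcal K:\ \Exp_\mu\varphi_n>b-1/j\text{ for some }n\ge j\},\qquad j\in\N,
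\]
are dense in $\mathcal K$.

We obtain ergodicity by a category argument as in \citet{Par61}. Let $\psi$ be the indicator of a cylinder set given by finitely many rational boxes, and let $\bar\psi_n$ be the average of its first $n$ shifts. The sets
\[
\{\mu\in\mathcal K:\ \Var_\mu(\bar\psi_n)<1/j\text{ for some }n\},\qquad j\in\N,
\]
are open. They contain all finitely dependent laws in $\mathcal K$, so they are dense by Lemma~\ref{lem:key}. By Baire's theorem, some $\mu$ belongs to all of these countably many sets. For this law, $\limsup_n\Exp_\mu\varphi_n\ge b$. Moreover, the conditional expectation of each $\psi$ given the invariant $\sigma$-field has variance at most $\inf_n\Var_\mu(\bar\psi_n)=0$. The functions $\psi$ span a dense subspace of $L^2(\mu)$, so $\mu$ is ergodic, and so is the induced sequence $Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:R}]
Under (H), evaluate $R$ at the convolution of the empirical measure with the centred normal law with covariance matrix $I_2/n$. This convolution lies in $\Pc$, and by the ergodic theorem it almost surely converges weakly to $P$.

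Under (D) and (E'), suppose that $T_n$ is consistent on $\cS$. Apply Theorem~\ref{thm:ergodic} with $\varphi_n=\bm1(T_n>1/2)$ and $P$ uniform on $[0,1]^2$. Then $b=1$, so $\limsup_n\Pr(T_n>1/2)=1$ for some $Z\in\cS(P)$. This contradicts $R(P)=0$.
\end{proof}

\section{Consequences for tests and confidence intervals}\label{sec:inference}

Let $P_0$ be the uniform law on $[0,1]^2$, and let $\alpha\in(0,1)$. The tests and intervals in this section are arbitrary measurable procedures, and they may be randomized.

\begin{corollary}\label{cor:test}
Suppose that the tests $\varphi_n$ satisfy $\limsup_n\Exp_Z\varphi_n\le\alpha$ for each $Z\in\cS(P_0)$. Then for every $\eps>0$ there is a fixed, finitely dependent sequence $Z'\in\cS$ with $\xi(X_0',Y_0')=1$ such that
\[
\liminf_{n\to\infty}\Exp_{Z'}\varphi_n\le\alpha+\eps .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ergodic} with $P=P_0$ gives $b\le\alpha$.
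\end{proof}

\begin{corollary}\label{cor:ci}
Suppose that the intervals $C_n$ satisfy $\liminf_n\Pr(\xi(P)\in C_n)\ge1-\alpha$ for each $P\in\Pc$ and each $Z\in\cS(P)$. Then for every $P\in\Pc$ there is a sequence $Z\in\cS(P)$ for which
\[
\limsup_{n\to\infty}\Pr\bigl([\xi(P),1]\subset C_n\bigr)\ge1-2\alpha .
\]
\end{corollary}

\begin{proof}
Let $\varphi_n$ be the probability, given the data, that $1\in C_n$. Then $b\ge1-\alpha$, so Theorem~\ref{thm:ergodic} yields $Z\in\cS(P)$ with $\limsup_n\Pr(1\in C_n)\ge1-\alpha$. For the same sequence, $\limsup_n\Pr(\xi(P)\notin C_n)\le\alpha$. An interval that contains $\xi(P)$ and $1$ contains $[\xi(P),1]$.
\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item In display (3.4) of \citet{BD24}, the infimum over alternatives is taken before the limit in $n$. Corollary~\ref{cor:test} reverses the order. This cannot be done in the i.i.d.\ model, where Chatterjee's test is consistent against every fixed alternative.

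\item The limit inferior in Corollary~\ref{cor:test} cannot be replaced by a limit superior. Let $A_1,A_2,\dots$ list all finite unions of rational rectangles with $P_0(A_n)\le\alpha/2$, each infinitely often. Reject if at least half of the $n$ observations lie in $A_n$. By Markov's inequality, this test has level $\alpha$ on $\cS(P_0)$ for every $n$. A law concentrated on a graph is singular with respect to $P_0$, so it gives mass at least $3/4$ to one of the listed sets. By the ergodic theorem, the power against any member of $\cF$ has limit superior one.

\item For $\alpha\le1/2$, the constant $1-2\alpha$ is optimal. Ignore the data and report $[0,1/2]$, $[1/2,1]$ or $[0,1]$ with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. This interval is valid, and equality holds at $P_0$.
\end{enumerate}
\end{remark}

\section{Consistency under a logarithmic mixing condition}\label{sec:positive}

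\begin{theorem}\label{thm:positive}
If $P\in\Pc$, $Z\in\cS(P)$ and $\sum_k\alpha_Z(k)/k<\infty$, then $\hat\xi_n\to\xi(P)$ in probability.
\end{theorem}

Put $U_t=F_X(X_t)$ and $V_t=F_Y(Y_t)$. Let $V_{[1]},\dots,V_{[n]}$ be $V_1,\dots,V_n$ arranged in the order of increasing $U_t$, and let
\[
S_n=\sum_{i=1}^{n-1}|V_{[i+1]}-V_{[i]}| .
\]
The Glivenko--Cantelli theorem for ergodic sequences gives $\max_i|r_i/n-V_{[i]}|\to0$. Hence, for every $Z\in\cS$,
\begin{equation}\label{eq:Sn}
\hat\xi_n=1-3S_n/n+o(1)\quad\text{almost surely.}
\end{equation}
In view of \eqref{eq:xi}, the theorem follows from the next proposition. It does not require $V_0$ to be uniform, which will be useful in Section~\ref{sec:negative}.

\begin{proposition}\label{prop:Sn}
Let $(U_t,V_t)$ be a strictly stationary sequence in $[0,1]^2$ whose strong mixing coefficients satisfy $\sum_k\alpha(k)/k<\infty$. Suppose that $U_0$ is uniform and that $\Pr(U_0=U_t)=0$ for $t\neq0$. Then $S_n/n\to\int_0^1\Delta(u)\diff u$ in probability, with $\Delta$ as in \eqref{eq:xi}.
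\end{proposition}

The mixing rate is used only in the following lemma. It says that observations which are neighbours in space are far apart in time.

\begin{lemma}\label{lem:return}
Under the assumptions of Proposition~\ref{prop:Sn}, for any $A>0$ and any $\ell_n=o(n)$,
\[
\Pr\bigl(|U_t-U_0|\le A/n\text{ for some }1\le t\le\ell_n\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Take two grids with cells of width $w=3A/n$, shifted against each other by $w/2$. Two points at distance at most $A/n$ share a cell in at least one of them. So fix one grid, and let $\tau$ be the first $t\ge1$ for which $U_t$ lies in the cell of $U_0$. We claim that, for every $L\in\N$,
\begin{equation}\label{eq:dyadic}
\Pr(2L<\tau\le4L)\le9Lw+44\alpha(L).
\end{equation}

Let $\mathcal A$ be the set of cells visited at times $1,\dots,L$, and let $\mathcal B$ be the set of cells visited at times $2L+1,\dots,5L$. The observations at times $1,\dots,L$ whose return time lies in $(2L,4L]$ occupy distinct cells of $\mathcal A\cap\mathcal B$. Therefore
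\[
L\Pr(2L<\tau\le4L)\le\Exp|\mathcal A\cap\mathcal B| .
\]
We bound the right side by random hashing, in the spirit of \citet{Bro97}. The covariance inequality in Hilbert space of \citet{DP82} could be used instead. Let $p=1/(4L)$. Independently of the data and of each other, mark the cells by $+1$, $-1$ or $0$ with probabilities $p/2$, $p/2$ and $1-p$. If a set of cells contains exactly one nonzero mark, let $\chi$ be that mark, and otherwise let $\chi=0$. Averaging over the marks only, and using $|\mathcal A\cup\mathcal B|\le4L$, we find
\[
\Exp_{\text{marks}}[\chi(\mathcal A)\chi(\mathcal B)]=|\mathcal A\cap\mathcal B|\,p(1-p)^{|\mathcal A\cup\mathcal B|-1}\in\bigl[e^{-1}p|\mathcal A\cap\mathcal B|,\ p|\mathcal A\cap\mathcal B|\bigr].
\]
For fixed marks, $|\Cov(\chi(\mathcal A),\chi(\mathcal B))|\le4\alpha(L)$. If $\mathcal B'$ is a copy of $\mathcal B$ that is independent of $\mathcal A$, it follows that
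\[
e^{-1}p\Exp|\mathcal A\cap\mathcal B|\le p\Exp|\mathcal A\cap\mathcal B'|+4\alpha(L)\le3pL^2w+4\alpha(L).
\]
This proves \eqref{eq:dyadic}.

Now sum \eqref{eq:dyadic} over $L=2^j$ with $j\ge J$ and $2L<\ell_n$:
\[
\Pr(\tau\le\ell_n)\le\Pr(\tau\le2^{J+1})+9\ell_nw+44\sum_{j\ge J}\alpha(2^j).
\]
As $n\to\infty$, the first term vanishes because there are no ties, and the second because $\ell_n=o(n)$. The third tends to zero as $J\to\infty$, by Cauchy condensation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Sn}]
Consider the point processes
\[
\Pi_{n,u}=\sum_{t=1}^n\delta_{(n(U_t-u),V_t)}
\]
on $\R\times[0,1]$, and let $\Pi_u$ be a Poisson process with intensity $\mathrm dx\,P_u(\mathrm dv)$. We first prove a Poisson limit at pairs of locations, by the blocking method of \citet{Lea74}.

Let $g_n=\lceil\sqrt n\rceil$. Choose integers $k_n\to\infty$ with $k_ng_n=o(n)$ and $k_n\alpha(g_n)\to0$, and put $\ell_n=\lfloor n/k_n\rfloor$. For $A\in\N$ and $u,u'\in(0,1)$, let $\mathcal W$ be the set of points within distance $A/n$ of $u$ or $u'$, and let
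\[
e_{n,A}(u,u')=n\Pr(U_0\in\mathcal W,\ U_t\in\mathcal W\text{ for some }1\le t\le\ell_n).
\]
Distinguish whether $U_0$ and $U_t$ are near the same location or near different ones. Fubini's theorem and Lemma~\ref{lem:return} then give
\[
\iint e_{n,A}\diff u\diff u'\le4A\Pr\bigl(|U_t-U_0|\le2A/n\text{ for some }1\le t\le\ell_n\bigr)+8A^2\ell_n/n\to0 .
\]
It suffices to prove the proposition along a further subsequence of any given subsequence. So we may assume that $e_{n,A}(u,u')\to0$ for all $A$ and almost all $(u,u')$.

Fix such a pair with $u\ne u'$, where both $u$ and $u'$ are Lebesgue points of all the functions $u\mapsto\int v^jP_u(\mathrm dv)$, $j\in\N$. Let $f,f'\ge0$ be continuous with support in $[-A,A]\times[0,1]$, and put
\[
h_t=1-\exp\{-f(n(U_t-u),V_t)-f'(n(U_t-u'),V_t)\}\le\bm1(U_t\in\mathcal W).
\]
By the Lebesgue point property and polynomial approximation in $v$,
\[
n\Exp h_0\to\lambda:=\iint(1-e^{-f})\diff x\,P_u(\mathrm dv)+\iint(1-e^{-f'})\diff x\,P_{u'}(\mathrm dv).
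\]
Let $m=\ell_n-g_n\sim n/k_n$. The identity $1-\prod_{t\le m}(1-h_t)=\sum_{t\le m}h_t\prod_{t<s\le m}(1-h_s)$ yields
\[
\Bigl|\Exp\prod_{t=1}^m(1-h_t)-1+m\Exp h_0\Bigr|\le\frac mn\,e_{n,A}(u,u')=o(1/k_n).
\]
Select $k_n$ blocks of length $m$ in $\{1,\dots,n\}$, separated by gaps of length $g_n$. Dropping the remaining $o(n)$ indices changes $\Exp\prod_{t\le n}(1-h_t)$ by $o(1)$. Factorizing the expectation over the blocks changes it by at most $4k_n\alpha(g_n)$. Therefore
\[
\Exp\prod_{t=1}^n(1-h_t)=\Bigl(1-\frac{\lambda+o(1)}{k_n}\Bigr)^{k_n}+o(1)\to e^{-\lambda}.
\]
This is convergence of joint Laplace functionals. So, for almost all $(u,u')$, the pair $(\Pi_{n,u},\Pi_{n,u'})$ converges in distribution to $(\Pi_u,\Pi_{u'})$ with independent components.

For a configuration with distinct first coordinates, let $G$ be the sum of $|v-v^+|$ over its points $(x,v)$ with $0\le x<1$. Here $v^+$ is the second coordinate of the next point to the right, and the term is zero if there is no such point. Then
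\[
\frac{S_n}n=\int_{-1/n}^1G(\Pi_{n,u})\diff u,
\]
and the part of the integral over $u<0$ has mean at most $1/n$. The functional $G$ is almost surely continuous at $\Pi_u$, and $\Exp G(\Pi_u)=\Delta(u)$. Fix $M\in\N$. The Poisson limit and dominated convergence show that the mean of $\int_0^1(G(\Pi_{n,u})\wedge M)\diff u$ tends to $\int_0^1\Exp[G(\Pi_u)\wedge M]\diff u$, and that its variance tends to zero.

It remains to remove the truncation. We have $G(\Pi_{n,u})\le N_{n,u}:=\Pi_{n,u}([0,1)\times[0,1])$. This count has mean at most one, and for almost all $u$ it converges in distribution to a Poisson variable $N$ with mean one. Hence
\[
\int_0^1\Exp(G(\Pi_{n,u})-M)^+\diff u\le\int_0^1\bigl(1-\Exp[N_{n,u}\wedge M]\bigr)\diff u\to\Exp(N-M)^+ .
\]
Letting $M\to\infty$ completes the proof.
\end{proof}

\section{Inconsistency at every slower rate}\label{sec:negative}

\begin{theorem}\label{thm:negative}
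Let $a(1)\ge a(2)\ge\dots$ be positive numbers tending to zero with $\sum_ka(k)/k=\infty$. For any $P\in\Pc$ and any $\xi_0\in[\xi(P),1]$, there exists $Z\in\cS(P)$ such that $\rho_Z(k)\le a(k)$ for all $k\ge1$ and $\hat\xi_n\to\xi_0$ in probability. If $P=P_0$ and $\xi_0=1$, the $Y_t$ can be taken to be i.i.d.
\end{theorem}

Together with Theorem~\ref{thm:positive} and the inequality $\alpha_Z\le\rho_Z$, this proves Corollary~\ref{cor:threshold}. We may assume that $a\le1/2$. The proof uses two known facts.

First, if the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$, $i\in\N$, are independent, then the maximal correlation satisfies
\begin{equation}\label{eq:CF}
\rho\Bigl(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Bigr)=\sup_i\rho(\mathcal A_i,\mathcal B_i);
\end{equation}
see \citet{CF63} or \citet[Section~5]{Bra05}. Second, if $F$ and $G$ are square integrable functions of a Poisson process with $\sigma$-finite intensity $\eta$, then
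\begin{equation}\label{eq:Fock}
\Cov(F,G)=\sum_{m\ge1}\frac1{m!}\langle T_mF,T_mG\rangle_{L^2(\eta^{\otimes m})};
\end{equation}
see \citet[Theorem~1.1]{LP11}. Here $T_mF(\omega_1,\dots,\omega_m)=\Exp[D_{\omega_1}\cdots D_{\omega_m}F]$, and $D_\omega F$ is the change in $F$ caused by adding the point $\omega$.

The building block is a weakly dependent sequence of labels in which almost every value is repeated later.

\begin{lemma}\label{lem:labels}
Let $a\le1/2$ be as in Theorem~\ref{thm:negative}. For every $\eps>0$ there are $T=T(\eps)\in\N$ and a strictly stationary sequence $(\Lambda_t)$ with the following properties.
\begin{enumerate}[(a)]
\item Given a certain random partition of $\Z$, the sequence is constant on each class, and its values on different classes are independent and uniform on $(0,1)$.
\item $\Pr(\Lambda_0\notin\{\Lambda_1,\dots,\Lambda_T\})\le\eps$.
\item $\rho_\Lambda(k)\le a(k)$ for all $k\ge1$.
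\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda>0$ and $D,H\in\N$ be parameters. Since $a$ is non-increasing, $\sum_ia(Hi)/i=\infty$. So there is a probability mass function $p$ on $\N$ with finite support such that
\begin{equation}\label{eq:p}
p(i)\le\frac{a(Hi)}{\pi H^4i}\qquad(i\in\N).
\end{equation}
A \emph{path} is a set $\gamma=\{t_0<\dots<t_m\}\subset\Z$ with $0\le m<H$. Give it the weight
\[
\nu(\gamma)=\kappa\prod_{i=1}^mp(t_i-t_{i-1}),\qquad\kappa=\frac{2\lambda}{H(H+1)} .
\]
For fixed $m$, $i$ and $t$, the paths with $m+1$ points and $t_i=t$ have total weight $\kappa$. Hence the paths through $t$ have total weight $\lambda$. Those that start at $t$ have total weight $\kappa H$, as do those that end at $t$.

Take a Poisson process of labelled paths $(\gamma,l)$ whose intensity $\eta$ is the product of $\nu$ and the uniform law on $(0,1)$. Independently for each $t$, select one of the paths through $t$ uniformly at random, and let $\Lambda_t$ be its label. If no path passes through $t$, draw a new uniform label. The sequence is stationary. It satisfies (a), because the labels are i.i.d.\ given the paths and the selections.

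\emph{Proof of (b).} Let $T$ be $H$ times the largest point in the support of $p$. If $\Lambda_0$ is not repeated by time $T$, then one of three events occurs.
\begin{itemize}
\item No path passes through $0$. This has probability $e^{-\lambda}$.
\item Some path through $0$ has fewer than $D$ positive points. The expected number of such paths is at most $\kappa HD\le2\lambda D/H$.
\item Some path through $0$ has at least $D$ positive points and is selected at none of the first $D$. By Mecke's formula, the number of competing paths at each of these points is distributed as a Poisson variable $N$ with mean $\lambda$. By H\"older's inequality, the expected number of such paths is at most $\lambda\Exp[(N/(N+1))^D]$.
\end{itemize}
Choosing first $\lambda$, then $D$ and then $H$ large makes the sum of the three bounds at most $\eps$.

\emph{Proof of (c).} Fix $k\ge1$. Call $\gamma\cap(-\infty,0]$ the past trace and $\gamma\cap[k,\infty)$ the future trace of $\gamma$. Let $\mathcal H_-\subset L^2(\eta)$ consist of the functions that depend only on the past trace and the label, and that vanish if this trace is empty. Define $\mathcal H_+$ likewise from the future trace. We first show that
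\begin{equation}\label{eq:angle}
|\langle f,g\rangle|\le a(k)\|f\|\,\|g\|\qquad(f\in\mathcal H_-,\ g\in\mathcal H_+).
\end{equation}
By the Cauchy--Schwarz inequality it is enough to do this for each fixed label, which we suppress.

If $m\le H$ steps add up to $j$, then one of them is at least $j/m$. So \eqref{eq:p} gives
\[
p^{*m}(j)\le m\max_{i\ge j/m}p(i)\le\frac{m^2a(j)}{\pi H^4j},
\qquad\text{and hence}\qquad
\Gamma(j):=\sum_{m=1}^Hp^{*m}(j)\le\frac{a(j)}{\pi Hj}.
\]
The paths with given nonempty traces $\gamma_-$ and $\gamma_+$ have total weight at most
\[
\kappa^{-1}\nu(\gamma_-)\,\nu(\gamma_+)\,\Gamma(\min\gamma_+-\max\gamma_-).
\]
For $s\le0$ and $t\ge k$, define $x_s,y_t\ge0$ by
\[
x_s^2=\sum_{\max\gamma=s}\nu(\gamma)f(\gamma)^2,\qquad y_t^2=\sum_{\min\gamma=t}\nu(\gamma)g(\gamma)^2 .
\]
Then $\sum_sx_s^2\le\|f\|^2$ and $\sum_{\max\gamma=s}\nu(\gamma)|f(\gamma)|\le\sqrt{\kappa H}\,x_s$, and the analogous bounds hold for $g$. Consequently
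\[
|\langle f,g\rangle|\le H\sum_{s\le0}\sum_{t\ge k}\Gamma(t-s)x_sy_t\le\frac{a(k)}\pi\sum_{s\le0}\sum_{t\ge k}\frac{x_sy_t}{t-s}\le a(k)\|f\|\,\|g\| .
\]
The last step is Hilbert's inequality, which states that the matrix $(1/(i+j+1))_{i,j\ge0}$ has operator norm $\pi$. This proves \eqref{eq:angle}.

Now let $F$ be a square integrable function of the nonempty labelled past traces, and let $G$ be one of the nonempty labelled future traces. The function $T_mF$ depends on each argument only through its past trace and its label, and it vanishes if one of these traces is empty. Thus $T_mF\in\mathcal H_-^{\otimes m}$, and likewise $T_mG\in\mathcal H_+^{\otimes m}$. By \eqref{eq:angle}, the product of the orthogonal projections onto $\mathcal H_-$ and $\mathcal H_+$ has norm at most $a(k)$. Its $m$-th tensor power therefore has norm at most $a(k)^m\le a(k)$. Formula \eqref{eq:Fock} and the Cauchy--Schwarz inequality give
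\[
|\Cov(F,G)|\le a(k)\sqrt{\Var F\,\Var G}.
\]
Finally, $\Lambda_t$ can be generated from the labels of the paths through $t$ and the $t$-th term of an independent i.i.d.\ sequence. So (c) follows from \eqref{eq:CF}.
\end{proof}

We now use such labels to choose the digits of $X_t$. Repeated labels gather observations with nearly equal $Y$-values in tiny $X$-intervals. One group of digits does so only for a bounded range of sample sizes. We therefore refine the intervals one at a time, so that at each large sample size all but one of them are within their range.

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
By applying the marginal quantile functions at the end, we may assume that $P$ has uniform margins. We start with $\xi_0=1$.

\emph{Step 1: a tree of intervals.} Let $\mathcal D_r$ be the set of the $2^r$ half-open dyadic subintervals of $[0,1)$ of length $2^{-r}$. We define partitions $\cL_1,\cL_2,\dots$ of $[0,1)$ into half-open intervals, called cells. The partition $\cL_1$ consists of the single cell $[0,1)$, of depth $0$. For a cell $I$ of depth $r$ and length $|I|$, put
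\[
\eps_I=4^{-r}|I|,\qquad m(I)=T(\eps_I)/\eps_I ,
\]
with $T(\cdot)$ from Lemma~\ref{lem:labels}. Given $\cL_k$, let $I_k\in\cL_k$ be a cell of minimal depth $d_k$. Choose an integer $M_k>M_{k-1}$, where $M_0=0$, such that
\begin{equation}\label{eq:Mk}
M_k\ge k\cdot\#\cL_k\qquad\text{and}\qquad M_k\ge m(I)\ \text{ for all }I\in\cL_k .
\end{equation}
Obtain $\cL_{k+1}$ by splitting $I_k$ into at least two children of equal length and depth $d_k+1$. Since $P(I'\times J)\le|I'|$, we can make the children $I'$ so short that
\begin{equation}\label{eq:children}
P(I'\times J)\le\delta_kP(I_k\times J)\quad\text{for all }J\in\mathcal D_{d_k},\qquad\delta_k=\frac{2^{-d_k}|I_k|}{4M_k^2}.
\end{equation}
Every cell is eventually split, $d_k\to\infty$, and a cell of depth $r$ has length at most $2^{-r}$.

\emph{Step 2: the sequence.} For each cell $I$ of depth $r$ and each $J\in\mathcal D_r$, take an independent copy $\Lambda^{I,J}$ of the sequence in Lemma~\ref{lem:labels} with $\eps=\eps_I$. For each $t$ we generate a chain of nested rectangles, starting from $[0,1)^2$. Suppose that it has reached $I\times J$ at depth $r$. Choose a child $I'$ of $I$ with probability $P(I'\times J)/P(I\times J)$, by applying the quantile function of this distribution to $\Lambda_t^{I,J}$. Then choose a half $J'$ of $J$ with probability $P(I'\times J')/P(I'\times J)$, using a new independent uniform variable.

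The chain has the same law as the chain of rectangles that contain a point drawn from $P$. So its intersection is almost surely a single point $Z_t=(U_t,V_t)$, which has law $P$. The sequence $Z$ is stationary. Since $Z_t$ is a function of the values at time $t$ of countably many independent sequences, \eqref{eq:CF} gives $\rho_Z\le a$. In particular, $Z$ is ergodic. If $P=P_0$, the halves $J'$ are chosen by independent fair coin tosses, so the $V_t$ are i.i.d.

Next we exclude ties. For $s\ne t$, Lemma~\ref{lem:labels}(a) shows that $\Pr(\Lambda_s=\Lambda_t)$ equals the correlation of $\Lambda_s$ and $\Lambda_t$, which is at most $1/2$. If the chains for $s$ and $t$ are in the same cell, then by \eqref{eq:children} they choose the same child with conditional probability at most $1/2+1/4$. So they almost surely reach different cells, and $U_s\ne U_t$. From then on they use disjoint sets of independent variables. Given their current rectangles, $V_s$ and $V_t$ are thus independent and have no atoms. Hence $Z\in\cS(P)$.

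\emph{Step 3: the contribution of one cell.} Let $S_n(I)$ be the part of $S_n$ that comes from consecutive observations which both have $U_t\in I$. We claim that, for a cell $I=I_j$ of depth $r$,
\begin{equation}\label{eq:cell}
\Exp S_n(I)\le4\cdot2^{-r}n|I|\qquad\text{if }m(I)\le n\le M_j .
\end{equation}
If the chain for $t$ passes through $I\times J$ at depth $r$, call $(J,\Lambda_t^{I,J})$ the type of $t$. The type determines the child. By Lemma~\ref{lem:labels}(a) and \eqref{eq:children}, the probability that two given times have different types and choose the same child is at most $\delta_j$. So, except on an event of probability at most $n^2\delta_j\le2^{-r}|I|$, each child contains observations of one type only. The exceptional event contributes at most $2^{-r}n|I|$ to $\Exp S_n(I)$.

Outside that event, a pair within one child adds at most $2^{-r}$ to $S_n(I)$. These pairs contribute at most $2^{-r}n|I|$ in expectation. The number of other pairs is at most the number of types. Counting last occurrences and using Lemma~\ref{lem:labels}(b), we see that $\Lambda^{I,J}_1,\dots,\Lambda^{I,J}_n$ take at most $T(\eps_I)+n\eps_I\le2n\eps_I$ distinct values on average. The expected number of types is therefore at most $2^r\cdot2n\eps_I=2\cdot2^{-r}n|I|$. This proves \eqref{eq:cell}.

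\emph{Step 4: all sample sizes.} Let $M_k\le n<M_{k+1}$. Every cell $I\in\cL_k$ other than $I_k$ has depth at least $d_k$ and equals $I_j$ for some $j>k$. By \eqref{eq:Mk} it satisfies $m(I)\le n\le M_j$, so \eqref{eq:cell} applies. Adding the pairs in $I_k$ and the pairs that straddle two cells, we get
\[
\frac{\Exp S_n}n\le4\cdot2^{-d_k}+|I_k|+\frac{\#\cL_k}n\le5\cdot2^{-d_k}+\frac1k\to0 .
\]
By \eqref{eq:Sn}, $\hat\xi_n\to1$ in probability.

\emph{Step 5: intermediate limits.} Let $\xi(P)\le\xi_0<1$. By \eqref{eq:xi} there is a $u_0\in[0,1)$ with $1-3\int_{u_0}^1\Delta(u)\diff u=\xi_0$. Whenever $U_t\ge u_0$, replace $Z_t$ by an independent draw from $P$ conditioned on $[u_0,1]\times[0,1]$. The new sequence has marginal law $P$ and no ties. By \eqref{eq:CF} its $\rho$-mixing coefficients are at most $a$, so it lies in $\cS(P)$.

By Step 4, the observations to the left of $u_0$ contribute $o(n)$ to $S_n$ in probability. The proportion of the other observations tends to $1-u_0$, and they are i.i.d.\ given their number. Rescale their first coordinate to $[0,1]$ and apply Proposition~\ref{prop:Sn}. This shows that $S_n/n\to\int_{u_0}^1\Delta(u)\diff u$ in probability, and \eqref{eq:Sn} gives $\hat\xi_n\to\xi_0$.
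\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item For $P=P_0$ and $\xi_0=1$, every test that rejects when $\hat\xi_n$ exceeds a critical value bounded away from one rejects the true hypothesis $\xi=0$ with probability tending to one. This includes Chatterjee's asymptotic test. On the same data, the estimator from Corollary~\ref{cor:R} is consistent for every measure that satisfies (H).

\item Unlike Theorem~\ref{thm:ergodic}, Theorem~\ref{thm:negative} does not extend to all estimators. For a cdf $C$ on $[0,1]^2$, put
\[
\xi^{(k)}(C)=6k\sum_{i=1}^k\int_0^1\bigl\{C(\tfrac ik,v)-C(\tfrac{i-1}k,v)\bigr\}^2\diff v-2 .
\]
If $C$ is the copula of $P$, then $\xi^{(k)}(C)\to6\|\partial_1C\|_2^2-2=\xi(P)$. The empirical copula $\hat C_n$ satisfies $|\xi^{(k)}(\hat C_n)-\xi^{(k)}(C)|\le24k^2\|\hat C_n-C\|_\infty$. If $\alpha_Z\le a$ for a known null sequence $a$, Chebyshev's inequality on a grid bounds $\Exp\|\hat C_n-C\|_\infty$ by a null sequence $\eps_n$ that depends only on $a$. So $\xi^{(k_n)}(\hat C_n)$ is consistent whenever $k_n\to\infty$ and $k_n^2\eps_n\to0$.

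\item Under $P_0$, our examples have $X_t$ independent of $Y_t$ for each $t$, which is what $\xi=0$ means. We do not claim that the two coordinate processes are independent of each other.
\end{enumerate}
\end{remark}

\end{document}
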